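\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\dent}{\mathsf{h}}
\newcommand{\Har}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\title{Outdated Channel Feedback Makes High-SNR Gradient Aggregation over MIMO Multiple Access Channels Logarithmic in the Number of Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning server needs only the sum of the local gradients. We ask how many channel uses this sum costs when $K$ single-antenna devices, which never know their current channels, transmit to $U\le K$ antennas under independent Gaussian fading. We consider exact summation of long, finely quantized vectors, and we measure overhead at high signal-to-noise ratio relative to one point-to-point link. Without feedback, the overhead for dense gradients is at least $K/(U+1)$. We show that it falls to at most $1+\log(K/U)$ if the server broadcasts past channel matrices without error, although these are independent of all future channels. Each device cancels the interference it has already caused by modifying entries it has yet to send. When the fading changes with every channel use, we also prove a converse for all interactive and nonlinear codes. It shows that the optimal overhead for $U=1$ is exactly $1+\frac12+\cdots+\frac1K$. For sparse gradients, a coordinate held by $j$ devices costs exactly $1+\frac12+\cdots+\frac1j$. For dense gradients and symmetric support patterns, the bounds also coincide for $U=K-1$ and $U=K$, and they always agree within a factor $U$.
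\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computation, delayed channel state information, computation capacity, degrees of freedom.
\end{IEEEkeywords}

\section{Introduction}
In federated learning, a parameter server (PS) trains a model by repeatedly averaging updates that devices compute on their own data \cite{McMahan}. The updates are long and the devices are many, so the uplink is a bottleneck. Sparsification shortens each update \cite{AmiriFading}. If the updates are delivered separately, however, the total cost remains proportional to the number of devices.

Computation over a multiple access channel (MAC) removes this dependence by letting the channel perform the addition \cite{NG07,NG11}. Its degrees of freedom in multiple-input multiple-output (MIMO) networks have recently been studied in \cite{DSJ}. To make the channel produce the desired sum, the devices must compensate for their current fading coefficients. Blind and non-coherent methods dispense with this knowledge and average out the fading over many antennas or channel uses \cite{Blind,Qiao,Dahl}.

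Jeon, Amiri, and Lee \cite{Jeon} take a different route. Their devices send compressed sparse gradients without channel compensation. The PS reconstructs all $K$ local gradients and then averages them. This works well in their experiments, where antennas outnumber devices. It leaves a basic question when devices outnumber antennas: if the devices do not know their current channels, must the PS pay for $K$ gradients to obtain one sum?

In this work, we show that the answer depends on two resources already present in the system of \cite{Jeon}: an error-free downlink between rounds, and a residual memory at each device. Without feedback, the sum is essentially as expensive as the individual gradients. If the downlink reports expired channels and the residuals absorb past interference, the cost becomes logarithmic in $K$. The following contributions concern exact summation of long vectors over Gaussian fading with $U\le K$ receive antennas.
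\begin{itemize}
\item Without feedback, any code that delivers the sum to $U$ antennas delivers every local gradient to $U+1$ antennas (Theorem~\ref{thm:blind}). This holds at every signal-to-noise ratio (SNR) and for every coherence length. For dense gradients, the high-SNR overhead is therefore between $K/(U+1)$ and $K/U$.

\item With outdated channel feedback, we give an explicit strategy whose high-SNR overhead for dense gradients is at most $1+\log(K/U)$ (Theorem~\ref{thm:ach}). It works for every coherence length and has an explicit rate at every SNR above $(2\pi K)^2$.

\item For fading that changes with every channel use, we prove a converse that allows arbitrary encoders and arbitrary feedback (Theorem~\ref{thm:conv}). It determines the optimal overhead for $U=1$ with arbitrary supports, and for $U\in\{K-1,K\}$ with symmetric support patterns. For dense gradients and each fixed $U$, the optimal overhead is $\Theta(\log K)$. The exact value for $2\le U\le K-2$ remains open.
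\end{itemize}

The closest precedent is the theorem of Maddah-Ali and Tse \cite{MAT}. They showed that completely outdated channel knowledge gives $K/(1+\frac12+\cdots+\frac1K)$ degrees of freedom in a broadcast channel with $K$ transmit antennas and $K$ users. We borrow their idea of reusing past interference in stages indexed by sets of users. Their transmitter knows all the symbols and can reproduce what any receiver overheard. Our devices know only their own data, so both the strategy and the converse are different. Outdated knowledge is also known to give constant-factor gains for separate transmitters that send messages \cite{Maleki}; for the X channel, the matching converse of \cite{Lashgari} covers linear codes. Feedback is known to help computation in deterministic networks \cite{SuhGastpar}. To our knowledge, neither a logarithmic aggregation cost nor its optimality has been shown with outdated channel knowledge.

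\subsubsection*{Notation}
Logarithms are natural. We write $\Ent(\cdot)$ for entropy, $\dent(\cdot)$ for differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. The harmonic numbers are $\Har_j=\sum_{i=1}^j1/i$, with $\Har_0=0$. The floor function acts entrywise. The standard Cauchy law is the law of the ratio of two independent $\mathcal N(0,1)$ variables. The symbol $C$ denotes a constant that depends only on $K$ and may change from line to line.

\section{System Model}
This section defines the aggregation task, the uplink, and the communication cost.

\subsection{Federated Learning Framework}
We consider one aggregation step with devices $\mathcal K=\{1,\ldots,K\}$. After weighting, sparsification, and quantization, device $k$ holds ${\bf g}_k\in\mathbb Z_q^N$. The PS must compute
\begin{align}
{\bf s}=\sum_{k=1}^K{\bf g}_k \pmod q .
\end{align}
This covers ordinary fixed-point addition. Integer sums of $Q$-level entries are obtained by taking $q>K(Q-1)$. Conversely, the integer sum determines the sum modulo $Q$. The $\log K$ guard nats are negligible at high precision.

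Let $\mathcal J_n\subseteq\mathcal K$ be the set of devices that retain coordinate $n$ after sparsification, so that $g_{k,n}=0$ for $k\notin\mathcal J_n$. We fix a distribution $\pi$ on subsets of $\mathcal K$, called the \emph{support profile}. Each set $\mathcal J$ occurs at $\pi(\mathcal J)N+O(1)$ coordinates. The profile is \emph{symmetric} if $\pi(\mathcal J)$ depends only on $|\mathcal J|$, and \emph{dense} if $\pi(\mathcal K)=1$. We write $\E_\pi$ for expectation over $\mathcal J\sim\pi$.

The supports are known to all parties. Announcing them takes at most $KN$ bits, which is negligible as $q\to\infty$. The retained entries are independent and uniform on $\mathbb Z_q$. Only the converses use this distribution; the proposed strategy works for all inputs.

\subsection{Uplink Transmission at Wireless Devices}
In channel use $m\in\{1,\ldots,M\}$, device $k$ sends $x_k[m]\in\mathbb R$, subject to $\sum_m\E[x_k[m]^2]\le MP$. The PS has $1\le U\le K$ antennas and receives
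\begin{align}
{\bf y}[m]={\bf H}[m]{\bf x}[m]+{\bf z}[m]=\sum_{k=1}^K{\bf h}_k[m]x_k[m]+{\bf z}[m].
\end{align}
The noise vectors are independent $\mathcal N({\bf 0},{\bf I}_U)$. The matrix ${\bf H}[m]$ has independent $\mathcal N(0,1)$ entries. It is constant over blocks of $\ell$ channel uses and independent across blocks. Gradients, noise, and fading are mutually independent.

After each block, the PS may broadcast anything it has observed, without error. The signal $x_k[m]$ is an arbitrary function of ${\bf g}_k$, the earlier broadcasts, and common randomness $\omega$. Private randomness is covered by including it in $\omega$. In particular, no device has any information about the current channel. A code \emph{without feedback} is one whose signals depend only on ${\bf g}_k$ and $\omega$.

\subsection{Uplink Reception at Parameter Server}
The PS knows $\omega$ and all channel matrices, and it outputs an estimate of ${\bf s}$. A cost $\gamma$ is achievable if, for some $q$, there are codes with $N\to\infty$, vanishing error probability, and $M/(N\log q)\to\gamma$. The parameters $K,U,\ell,P$, and $\pi$ are fixed in this limit.

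Let $\Gamma(P)$ be the infimum of achievable costs, and let $\Gamma_0(P)$ be the infimum without feedback. For dense gradients, $1/\Gamma(P)$ is the computation capacity. A point-to-point link carries about $\frac12\log P$ nats per channel use. We therefore define the \emph{overhead} as
\begin{align}
\Omega=\lim_{P\to\infty}\Gamma(P)\cdot\tfrac12\log P ,
\end{align}
and we define $\Omega_0$ in the same way. Bounds on an overhead refer to both the lower and the upper limit.

\section{Limitations of Aggregation Without Feedback}
We first show that, without feedback, reconstructing every local gradient as in \cite{Jeon} gives up very little. Let
\[
\mathsf C_u(P)=\tfrac12\E\log\det({\bf I}_u+P{\bf H}{\bf H}^{\T})
\]
be the ergodic sum capacity with $u$ receive antennas.

\begin{thm}\label{thm:blind}
Suppose that a code without feedback delivers ${\bf s}$ to $U$ antennas with error probability $\epsilon$. From the same transmissions, a PS with $U+1$ antennas can decode any ${\bf g}_k$ with error probability at most $2\epsilon$. Consequently, for every $P>0$ and $\ell$,
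\begin{align}
\frac{\E_\pi|\mathcal J|}{\mathsf C_{U+1}(P)}\le\Gamma_0(P)\le\frac{\E_\pi|\mathcal J|}{\mathsf C_U(P)},
\end{align}
where the upper bound assumes that $\pi$ is symmetric.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:blind}.
\end{IEEEproof}

The extra antenna lets the PS null one device and compute the sum with and without it. This is a spatial version of the differencing attack on statistical databases \cite{Denning}. For dense gradients, Theorem~\ref{thm:blind} gives $K/(U+1)\le\Omega_0\le K/U$.

\section{Proposed Aggregation Strategy}
We now show how expired channel knowledge overcomes this linear cost.

\subsection{Basic Principle: Absorbing Past Interference}
Consider two devices, two coordinates, and one antenna, and ignore noise. Device 1 sends $g_{1,1}$ while device 2 sends $g_{2,2}$. The PS receives $y=h_1g_{1,1}+h_2g_{2,2}$ and broadcasts $(h_1,h_2)$. Now
\begin{align}\label{eq:example}
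s_1=\frac{y}{h_1}+\Big(g_{2,1}-\frac{h_2}{h_1}g_{2,2}\Big),\qquad
s_2=\frac{y}{h_2}+\Big(g_{1,2}-\frac{h_1}{h_2}g_{1,1}\Big).
\end{align}
Each bracket is known to a single device. Two further channel uses deliver the brackets, so two sums cost three channel uses.

With $K$ devices, let device $k$ send $g_{k,k}$. For every $n\in\mathcal K$,
\begin{align}
s_n=\frac{y}{h_n}+\sum_{k\ne n}\Big(g_{k,n}-\frac{h_k}{h_n}g_{k,k}\Big).
\end{align}
One channel use has turned $K$ sums of $K$ terms into $K$ sums of $K-1$ terms, each term again known to one device. This step costs $1/K$ per sum. Repeating it suggests a total of $\Har_K$.

Two additions complete the strategy. We reduce all residuals modulo one, as in Tomlinson precoding \cite{Tomlinson}, so that corrections never increase the transmit power. We also use the remaining antennas to null devices that can no longer make corrections.

\subsection{Transmission Schedule}
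A \emph{schedule} assigns a channel use to each pair $(k,n)$ with $k\in\mathcal J_n$, and it groups the channel uses into consecutive \emph{stages}. During a stage, a device is \emph{pending} for $n$ if it belongs to $\mathcal J_n$ and has not sent its $n$-th entry in an earlier stage. We require the following.
\begin{itemize}
\item[(S1)] A device sends at most one entry in each channel use.
\item[(S2)] Different entries of the same coordinate are sent in different stages.
\item[(S3)] In the channel use of $(k,n)$, at most $U-1$ transmitting devices are not pending for $n$.
\end{itemize}
Each stage starts in a new fading block, which adds fewer than $\ell$ idle channel uses per stage.

\subsection{Summary}
Algorithm~\ref{alg} runs a schedule. Device $k$ keeps residuals $\Delta_{k,n}$, and the PS keeps accumulators $a_n$. All of them are reduced modulo one to $[-\frac12,\frac12)$, so $|x_k[m]|\le\sqrt P$. The combiners are chosen by a fixed rule, so the devices can compute them from the broadcast channels.

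\begin{algorithm}[ht]
\caption{Aggregation with Outdated Channel Feedback}\label{alg}
{\small
\begin{algorithmic}[1]
\STATE Set $\Delta_{k,n}=g_{k,n}/q$ and $a_n=0$ for all $k,n$.
\FOR{each stage}
\STATE For each pair $(k,n)$ of the stage, device $k$ sends $2\sqrt P\,\Delta_{k,n}$ in the assigned channel use. Unscheduled devices send zero.
\STATE The PS broadcasts the channel matrices of the stage.
\FOR{each pair $(k,n)$ of the stage, with channel use $m$}
\STATE Consider the channel vectors of the devices that transmit in use $m$ and are not pending for $n$. Choose a unit vector ${\bf e}$ orthogonal to them, depending on these vectors only.
\STATE Set ${\bf c}={\bf e}/({\bf e}^{\T}{\bf h}_k[m])$.
\STATE The PS updates $a_n\leftarrow a_n+{\bf c}^{\T}{\bf y}[m]/(2\sqrt P)$.
\STATE Each device $l$ pending for $n$ updates $\Delta_{l,n}\leftarrow\Delta_{l,n}-{\bf c}^{\T}{\bf h}_l[m]\,x_l[m]/(2\sqrt P)$.
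\ENDFOR
\ENDFOR
\STATE Output $qa_n$, rounded and reduced modulo $q$, for every $n$.
\end{algorithmic}}
\end{algorithm}

\section{Performance Analysis}
We first bound the cost of the proposed strategy. We then prove a lower bound for all strategies.

\subsection{Aggregation Error and Overhead}
The first lemma shows that all interference cancels and only channel noise remains.

\begin{lem}\label{lem:noise}
For every schedule and all inputs, Algorithm~\ref{alg} ends with
\begin{align}\label{eq:effective}
a_n=\frac{s_n}{q}+\frac{|\mathcal J_n|}{2\sqrt P}\,\xi_n\pmod 1,
\end{align}
where $\xi_n$ is standard Cauchy and does not depend on the gradients. In particular, each output coordinate is wrong with probability at most $Kq/\sqrt P$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

The second lemma supplies an efficient schedule. Define
\begin{align}
\overline c(j)=\sum_{i=1}^{j}\frac1{\min\{K,\,i+U-1\}} .
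\end{align}

\begin{lem}\label{lem:sched}
Suppose that $U=1$ or that $\pi$ is symmetric. There is a schedule with at most $K$ stages and $N\,\E_\pi[\overline c(|\mathcal J|)]+O(1)$ channel uses, where the last term is bounded as $N\to\infty$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

Adding an outer linear code gives the following theorem.

\begin{thm}\label{thm:ach}
Suppose that $U=1$ or that $\pi$ is symmetric. For every $\ell$ and every $P>(2\pi K)^2$, feedback of past channel matrices suffices to achieve
\begin{align}\label{eq:ach}
\Gamma(P)\le\frac{\E_\pi[\overline c(|\mathcal J|)]}{\frac12\log P-\log(2\pi K)} .
\end{align}
Here the $\pi$ in $2\pi K$ is the usual constant.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

For dense gradients, the numerator is
\[
\overline c(K)=\Har_K-\Har_{U-1}+\frac{U-1}{K}\le1+\log\frac KU .
\]
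The gain already appears at an SNR polynomial in $K$. For example, take $U=1$ and $P=K^3$. As $K\to\infty$, Theorem~\ref{thm:ach} gives $\Gamma(P)\le2+o(1)$, whereas Theorem~\ref{thm:blind} gives $\Gamma_0(P)\ge(1-o(1))K/(4\log K)$.

\subsection{Converse Analysis}
In this subsection $\ell=1$. Let ${\bf G}=({\bf g}_1,\ldots,{\bf g}_K)$. Let $T_m$ collect the channel matrices and received vectors up to time $m$, and put $T=T_M$. We may assume that every device knows $T_{m-1}$ at time $m$. All information quantities are conditioned on $\omega$.

The next lemma describes what an unpredictable channel does to an arbitrary input. There is a resolution above which the receiver learns every device's signal separately. Below that resolution, the output has nearly the largest possible entropy.

\begin{lem}\label{lem:scale}
Let ${\bf y}={\bf H}{\bf x}+{\bf z}$, where $({\bf H},{\bf z})$ is independent of the input ${\bf x}\in\mathbb R^K$ and of side information $F$, taken jointly. Put
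\[
r=\big\lceil\tfrac12\log_2(4+\E\|{\bf x}\|^2)\big\rceil .
\]
There is a function $\iota=\iota({\bf x},F)\in\{0,\ldots,r\}$ such that $V=(\iota,\lfloor2^{-\iota}{\bf x}\rfloor)$ satisfies
\begin{align}
\Ent(V\mid{\bf y},{\bf H},F)&\le2\log(r+1)+C,\label{eq:scaleA}\\
\dent({\bf y}\mid V,{\bf H})&\le\dent({\bf y}\mid{\bf H},F)+\log(r+1)+C.\label{eq:scaleB}
\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:scale}.
\end{IEEEproof}

Lemma~\ref{lem:scale} is an entropy version of the dimension profiles of Falconer and Howroyd \cite{FH}. Its pairwise collision estimate goes back to Kaufman \cite{Kaufman}. A related estimate underlies the aligned image sets of Davoodi and Jafar \cite{DJ}.

Our main step is to apply the lemma with the desired sum itself as side information. For $\mathcal A\subseteq\mathcal K$, let ${\bf G}_{\mathcal A^c}$ denote the gradients of the devices outside $\mathcal A$.

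\begin{lem}\label{lem:leak}
Let $\ell=1$ and $P\ge16$. For every code and every $\mathcal A\subseteq\mathcal K$,
\begin{align}\label{eq:leak}
I({\bf s};T\mid{\bf G}_{\mathcal A^c})\le\sum_{k\in\mathcal A}I({\bf g}_k;T,{\bf s}\mid{\bf G}_{\mathcal A^c})+CM\log\log P .
\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:leak}.
\end{IEEEproof}

With current channel knowledge, the PS can learn a sum while learning almost nothing about any single gradient. Lemma~\ref{lem:leak} rules this out when only past channels are known. A PS that learns the sum of $a$ dense gradients must learn, on average, a fraction $1/a$ of each. Adding these contributions for $a=1,\ldots,K$ produces the harmonic number.

To state the general bound, let $p_a(j)=1-\binom{K-j}{a}/\binom Ka$. This is the probability that a uniformly random set of $a$ devices meets a given set of $j$ devices. Define
\begin{align}
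\underline c(j)=\frac jK+\frac1U\sum_{a=U+1}^K\frac{p_a(j)}a .
\end{align}

\begin{thm}\label{thm:conv}
Let $\ell=1$ and $P\ge16$. For every support profile, with arbitrary encoders and arbitrary feedback,
\begin{align}
\Gamma(P)\ge\frac{\E_\pi[\underline c(|\mathcal J|)]}{\frac12\log P+C\log\log P}.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{cor}\label{cor}
Let $\ell=1$. If $U=1$, then for every support profile,
\begin{align}\label{eq:main}
\Omega=\E_\pi\Big[1+\frac12+\cdots+\frac1{|\mathcal J|}\Big],
\end{align}
where the sum is zero for $\mathcal J=\emptyset$. If $\pi$ is symmetric, then
\[
U^{-1}\E_\pi[\overline c(|\mathcal J|)]\le\Omega\le\E_\pi[\overline c(|\mathcal J|)],
\]
and the upper bound is attained for $U\in\{1,K-1,K\}$. For dense gradients,
\begin{align}\label{eq:dense}
1+\frac{\Har_K-\Har_U}{U}\le\Omega\le\Har_K-\Har_{U-1}+\frac{U-1}K .
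\end{align}
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

Formula \eqref{eq:main} shows how sparsification interacts with the number of devices. Take the profile in which each device retains a coordinate independently with probability $\rho$. The identity \eqref{eq:identity} below then gives
\[
\Omega=\sum_{a=1}^K\frac{1-(1-\rho)^a}{a}.
\]
This is at most $1+\log(\rho K)$ when $\rho K\ge1$, whereas reconstructing all local gradients has overhead $\rho K$. In the cases where the bounds coincide, feeding back received signals as well as channels does not reduce the overhead.

{\bf Remark 1 (Delay and vector length):}
In the model of \cite{Jeon}, the channel is constant during a communication round. Algorithm~\ref{alg} then takes $K$ rounds and feeds back $UK$ numbers per round. The $O(1)$ term in Lemma~\ref{lem:sched} can be exponential in $K$. For $U=1$ and dense gradients, a product construction in Appendix~\ref{app:short} gives shorter schedules. When $K=2^d$, it handles $N=K$ coordinates with $M/N=(3/2)^d<K^{0.59}$. For every $\eta>0$, it gives $M/N=O(K^\eta)$ with $N$ polynomial in $K$.

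\section{Numerical Examples}
Table~\ref{tab} evaluates the high-SNR bounds for dense gradients. The entries are values of the formulas above; no simulation is involved.

\begin{table}[ht]
\caption{Overhead of exact aggregation for dense gradients.}\label{tab}
\centering
\begin{tabular}{cc||cc|cc}
\hline
&&\multicolumn{2}{c|}{Without feedback}&\multicolumn{2}{c}{With outdated feedback}\\
$K$&$U$&Lower bound&Achievable&Lower bound ($\ell=1$)&Achievable\\
\hline\hline
32&1&16&32&4.06&4.06\\
32&2&10.67&16&2.28&3.09\\
32&8&3.56&4&1.17&1.68\\
1024&1&512&1024&7.51&7.51\\
1024&64&15.75&16&1.04&2.84\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have studied exact gradient aggregation by devices that do not know their current channels. For a fixed number of antennas, the high-SNR overhead of dense gradients is linear in $K$ without feedback and at most logarithmic with outdated feedback. With one antenna and fading that changes with every channel use, it is exactly $\Har_K$.

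Three questions remain. Our bounds do not meet for $2\le U\le K-2$. The converse with feedback is proved only for $\ell=1$. Finally, the strategy assumes exact feedback of past channels, and its rate guarantee requires $P>(2\pi K)^2$. We have not determined the gain at a fixed SNR as $K\to\infty$.

\appendices
\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}
Applying the given decoder to the first $U$ antennas yields ${\bf s}$ with error probability $\epsilon$.

Fix $k$. In each fading block, choose a $U\times(U+1)$ matrix ${\bf B}$ with orthonormal rows and ${\bf B}{\bf h}_k={\bf 0}$, depending only on ${\bf h}_k$. In ${\bf B}{\bf y}[m]$, device $k$ is absent. The other devices have independent standard Gaussian channels, and the noise is standard Gaussian.

The PS now draws an independent copy ${\bf g}_k'$ of ${\bf g}_k$, encodes it as device $k$ would, and adds the resulting signal through freshly drawn channels. Because there is no feedback, the observations have exactly the law of the original system with ${\bf g}_k'$ in place of ${\bf g}_k$. The decoder therefore returns ${\bf s}'={\bf s}-{\bf g}_k+{\bf g}_k'$ with error probability $\epsilon$. Hence ${\bf g}_k={\bf s}-{\bf s}'+{\bf g}_k'$ is recovered with error probability at most $2\epsilon$.

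If $\epsilon\to0$, all gradients are decodable with $U+1$ antennas. Their total entropy is $(N\E_\pi|\mathcal J|+O(1))\log q$. The sum-capacity bound for the ergodic MAC \cite[Ch.~10]{TV} gives the lower bound.

The capacity region with $U$ antennas is convex and invariant under permutations of the devices. It thus contains the point where every rate equals $\mathsf C_U(P)/K$. For symmetric $\pi$, sending all gradients at this rate gives the upper bound.

\section{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:sched} and Theorem~\ref{thm:ach}}\label{app:ach}
\subsubsection*{Proof of Lemma~\ref{lem:noise}}
Fix $n$ and a stage that contains a pair $(k,n)$, with channel use $m$. By (S2), this is the only pair of coordinate $n$ in the stage. The vector ${\bf e}$ exists by (S3). It is independent of ${\bf h}_k[m]$ and ${\bf z}[m]$, because $k$ is pending for $n$. Thus ${\bf c}$ is defined almost surely, and
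\[
{\bf c}^{\T}{\bf z}[m]=\frac{{\bf e}^{\T}{\bf z}[m]}{{\bf e}^{\T}{\bf h}_k[m]}
\]
is standard Cauchy. Since ${\bf c}$ nulls the transmitting devices that are not pending,
\[
{\bf c}^{\T}{\bf y}[m]=\sum_{l\text{ pending for }n}{\bf c}^{\T}{\bf h}_l[m]\,x_l[m]+{\bf c}^{\T}{\bf z}[m].
\]
Steps 8 and 9 therefore change $a_n+\sum_l\Delta_{l,n}$ by exactly ${\bf c}^{\T}{\bf z}[m]/(2\sqrt P)$ modulo one.

Because ${\bf c}^{\T}{\bf h}_k[m]=1$, Step 9 sets $\Delta_{k,n}$ to zero. Device $k$ is no longer pending afterwards, so this residual stays zero. At the end, all residuals vanish, and $a_n$ equals $s_n/q$ plus $|\mathcal J_n|$ noise terms.

These terms come from different stages and are independent. A sum of $j$ independent standard Cauchy variables is $j$ times a standard Cauchy variable, which proves \eqref{eq:effective}. Rounding can fail only if $|\xi_n|\ge\sqrt P/(Kq)$. The bound $\mathbb P(|\xi_n|\ge t)\le1/t$ completes the proof.

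\subsubsection*{Proof of Lemma~\ref{lem:sched}}
We build the stages in the order $j=K,K-1,\ldots,1$. Stage $j$ serves every coordinate that currently has exactly $j$ pending devices. Put $w=\min\{K,j+U-1\}$, and let $N_{\mathcal J}$ be the current number of coordinates with pending set $\mathcal J$.

For each $\mathcal J$ of size $j$, give each of its coordinates a label $(\mathcal T,k)$ with $k\in\mathcal J\subseteq\mathcal T\subseteq\mathcal K$ and $|\mathcal T|=w$. Spread the coordinates as evenly as possible over these $j\binom{K-j}{w-j}$ labels. The number of coordinates with label $(\mathcal T,k)$ is
\begin{align}\label{eq:labels}
\sum_{\mathcal J:\;k\in\mathcal J\subseteq\mathcal T,\;|\mathcal J|=j}\frac{N_{\mathcal J}}{j\binom{K-j}{w-j}}+O(1).
\end{align}
For each $\mathcal T$, reserve as many channel uses as the largest of these numbers over $k\in\mathcal T$. In them, device $k$ sends its entries of the coordinates labeled $(\mathcal T,k)$, one per channel use. Conditions (S1) and (S2) hold by construction. Condition (S3) holds because $|\mathcal T\setminus\mathcal J|=w-j\le U-1$.

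We claim that \eqref{eq:labels} is the same for all $k\in\mathcal T$, up to $O(1)$. If $U=1$, then $\mathcal T=\mathcal J$ and the claim is immediate. If $\pi$ is symmetric, then $N_{\mathcal J}$ initially depends only on $|\mathcal J|$, up to $O(1)$. Each stage preserves this property, since it moves $N_{\mathcal J}/j+O(1)$ coordinates from $\mathcal J$ to each set $\mathcal J\setminus\{k\}$. The claim follows.

Stage $j$ thus costs $1/w$ channel uses per coordinate served, plus $O(1)$ in total. Coordinate $n$ is served in stages $|\mathcal J_n|,\ldots,1$. Summing over stages proves the lemma.

\subsubsection*{Proof of Theorem~\ref{thm:ach}}
Let $q$ be prime. Take a base block with $\lceil\pi(\mathcal J)N_0\rceil+1$ coordinates of each type $\mathcal J$. By Lemma~\ref{lem:sched}, one run of Algorithm~\ref{alg} on this block takes $N_0\E_\pi[\overline c(|\mathcal J|)]+O(1)$ channel uses, including idle ones.

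Perform $L$ runs in disjoint fading blocks. By Lemma~\ref{lem:noise}, each base coordinate becomes a memoryless channel over $\mathbb Z_q$. Its output is the sum of the inputs plus independent noise. The noise is $q\zeta$, rounded and reduced modulo $q$, where $\zeta$ is Cauchy with scale at most $K/(2\sqrt P)$.

A Cauchy variable of scale $\beta$ has differential entropy $\log(4\pi\beta)$, and its integer part has finite entropy. By R\'enyi's quantization theorem \cite{Renyi}, the rounded variable $q\zeta$ has entropy $\log q+\dent(\zeta)+o(1)$ as $q\to\infty$. Reduction modulo $q$ cannot increase entropy. Each of these channels therefore has capacity at least
\[
\tfrac12\log P-\log(2\pi K)-o(1).
\]

Linear codes achieve the capacity of an additive-noise channel over a prime field \cite[Sec.~6.2]{Gallager}. Following \cite{KM,NG07}, all devices use the same linear code across the $L$ runs of a base coordinate. The sum of their codewords encodes the sum of their data. The PS decodes it with vanishing error probability at any rate below capacity. Unused data positions are filled with zeros. Letting $L\to\infty$, then $N_0\to\infty$ and $q\to\infty$, proves \eqref{eq:ach}.

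\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}
For $0\le i\le r$, partition $\mathbb R^K$ into the cubes of side $2^i$ on which $\lfloor2^{-i}{\bf x}\rfloor$ is constant. Let $\mu_i$ be the conditional probability, given $F$, of the cube that contains ${\bf x}$. Let $\nu_i$ be the conditional probability of the union of that cube and its $3^K-1$ neighbors. Each cube lies in $3^K$ such unions, so
\begin{align}\label{eq:neighbors}
\E[\nu_i/\mu_i]\le3^K .
\end{align}
Let $\iota$ be the smallest index that maximizes $2^{-Ui}\mu_i$, and let $\phi=2^{-U\iota}\mu_\iota$ be the maximum.

We first bound the output entropy from below. Let $f(\cdot\mid{\bf H},F)$ be the conditional density of ${\bf y}$. Let ${\bf x}'$ be a conditionally independent copy of ${\bf x}$ given $F$. Gaussian integration over ${\bf H}$ and ${\bf z}$ gives
\begin{align}
\E[f({\bf y}\mid{\bf H},F)\mid{\bf x},F]=\E\Big[\big(2\pi(2+\|{\bf x}-{\bf x}'\|^2)\big)^{-U/2}\,\Big|\,{\bf x},F\Big].
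\end{align}
For every ${\bf d}\in\mathbb R^K$, considering the smallest $i\ge0$ with $\|{\bf d}\|_\infty\le2^i$ shows that
\[
\big(2\pi(2+\|{\bf d}\|^2)\big)^{-U/2}\le\sum_{i=0}^r2^{-Ui}\,{\bf 1}\{\|{\bf d}\|_\infty\le2^i\}+2^{-Ur}.
\]
Since $2^{-Ui}\le\phi/\mu_i$ and $\mu_r\le1$, we obtain
\begin{align}
\E[f({\bf y}\mid{\bf H},F)\mid{\bf x},F]\le\sum_{i=0}^r2^{-Ui}\nu_i+2^{-Ur}
\le\frac{\phi}{\mu_r}\Big(1+\sum_{i=0}^r\frac{\nu_i}{\mu_i}\Big).
\end{align}
Moreover, $\E\log(1/\mu_r)=\Ent(\lfloor2^{-r}{\bf x}\rfloor\mid F)\le C$, because $\E\|2^{-r}{\bf x}\|^2\le1$. Jensen's inequality and \eqref{eq:neighbors} now yield
\begin{align}\label{eq:hlow}
\dent({\bf y}\mid{\bf H},F)\ge U\E[\iota]\log2+\E\log\frac1{\mu_\iota}-\log(r+1)-C .
\end{align}

Next we need two upper bounds. Given $F$, assign to each pair consisting of a scale and a cube the probability of that cube divided by $r+1$. This is a probability distribution. Entropy is at most cross-entropy, so
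\begin{align}\label{eq:Vup}
\Ent(V\mid F)\le\E\log\frac1{\mu_\iota}+\log(r+1).
\end{align}
Given $V$, each entry of ${\bf y}-2^\iota{\bf H}\lfloor2^{-\iota}{\bf x}\rfloor$ has second moment at most $1+K4^\iota$. The Gaussian entropy bound gives
\begin{align}\label{eq:hup}
\dent({\bf y}\mid V,{\bf H})\le U\E[\iota]\log2+C .
\end{align}
Inequalities \eqref{eq:hlow} and \eqref{eq:hup} prove \eqref{eq:scaleB}. Finally,
\[
\Ent(V\mid{\bf y},{\bf H},F)=\Ent(V\mid F)-\dent({\bf y}\mid{\bf H},F)+\dent({\bf y}\mid V,{\bf H},F).
\]
Substituting \eqref{eq:hlow}--\eqref{eq:hup} proves \eqref{eq:scaleA}.

\section{Proof of Lemma~\ref{lem:leak}}\label{app:leak}
Throughout this proof, all information quantities are conditioned on $(\omega,{\bf G}_{\mathcal A^c})$.

At time $m$, apply Lemma~\ref{lem:scale} to ${\bf x}[m]$ with $F=(\omega,{\bf G}_{\mathcal A^c},T_{m-1},{\bf s})$. Its independence hypothesis holds because $\ell=1$. Denote the resulting quantities by $r_m$, $\iota_m$, and $V_m$. Put
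\[
D_{k,m}=\lfloor2^{-\iota_m}x_k[m]\rfloor,\qquad e_m=2\log(r_m+1)+C .
\]
The power constraint and Jensen's inequality give $\sum_me_m\le CM\log\log P$.

Let $\bar V=(V_1,\ldots,V_M)$ and $R_m=(T_{m-1},V_1,\ldots,V_{m-1})$. By \eqref{eq:scaleA},
\begin{align}\label{eq:Vknown}
\Ent(\bar V\mid T,{\bf s})\le\sum_me_m .
\end{align}

The variables ${\bf x}[m]$ and $V_1,\ldots,V_m$ are functions of $({\bf G},T_{m-1})$. Using \eqref{eq:scaleB}, we therefore have
\begin{align}
I({\bf G};{\bf H}[m],{\bf y}[m]\mid R_m,V_m)
&\le\dent({\bf y}[m]\mid V_m,{\bf H}[m])-\dent({\bf z}[m])\nonumber\\
&\le\dent({\bf y}[m]\mid{\bf H}[m],T_{m-1},{\bf s})-\dent({\bf z}[m])+e_m\nonumber\\
&=I({\bf G};{\bf H}[m],{\bf y}[m]\mid T_{m-1},{\bf s})+e_m .
\end{align}
Expand $I({\bf G};T,\bar V)$ by the chain rule, revealing $V_m$ just before channel use $m$. This gives
\[
I({\bf G};T)\le I({\bf G};T,\bar V)\le\sum_m\Ent(V_m\mid R_m)+I({\bf G};T\mid{\bf s})+\sum_me_m .
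\]
Since ${\bf s}$ is a function of ${\bf G}$, it follows that
\begin{align}\label{eq:sumV}
I({\bf s};T)\le\sum_m\Ent(V_m\mid R_m)+\sum_me_m .
\end{align}

We now use the fact that the devices encode separately. The variable $D_{k,m}$ is determined by $({\bf g}_k,T_{m-1},\iota_m)$. Hence
\[
\Ent(D_{k,m}\mid R_m,\iota_m)=I({\bf g}_k;D_{k,m}\mid R_m,\iota_m)\le I({\bf g}_k;V_m\mid R_m).
\]
This quantity is zero for $k\notin\mathcal A$. Also, $\Ent(\iota_m)\le e_m$. Summing over $k$ and $m$, and then using \eqref{eq:Vknown}, gives
\begin{align}
\sum_m\Ent(V_m\mid R_m)
&\le\sum_{k\in\mathcal A}I({\bf g}_k;T,\bar V)+\sum_me_m\nonumber\\
&\le\sum_{k\in\mathcal A}I({\bf g}_k;T,{\bf s})+(K+1)\sum_me_m .
\end{align}
Together with \eqref{eq:sumV}, this proves \eqref{eq:leak}.

\section{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor}}\label{app:conv}
\subsubsection*{Proof of Theorem~\ref{thm:conv}}
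Consider a code with error probability $\epsilon$. Fano's inequality gives
\[
\Ent({\bf s}\mid T)\le\delta,\qquad\delta=\log2+\epsilon N\log q .
\]
Let $N(\mathcal A)$ be the number of coordinates with $\mathcal J_n\cap\mathcal A\ne\emptyset$. Then $\Ent({\bf s}\mid{\bf G}_{\mathcal A^c})=N(\mathcal A)\log q$. Lemma~\ref{lem:leak} implies
\begin{align}\label{eq:large}
\sum_{k\in\mathcal A}I({\bf g}_k;T\mid{\bf G}_{\mathcal A^c})\ge N(\mathcal A)\log q-C(\delta+M\log\log P).
\end{align}

For $|\mathcal A|\le U$ and $k\in\mathcal A$, we claim the stronger bound
\begin{align}\label{eq:small}
I({\bf g}_k;T\mid{\bf G}_{\mathcal A^c})\ge N(\{k\})\log q-\delta-CM .
\end{align}
To prove it, now take $V_m=\lfloor{\bf x}[m]\rfloor$, and define $\bar V$ and $R_m$ from these variables as before. Given $T$ and ${\bf G}_{\mathcal A^c}$, the signals from outside $\mathcal A$ are known and can be subtracted. Zero forcing then estimates each remaining signal with a standard Cauchy error. An integer variable with bounded moment of order $1/2$ has bounded entropy. Thus $\Ent(\bar V\mid T,{\bf G}_{\mathcal A^c})\le CM$.

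As in \eqref{eq:hup}, we also have $\dent({\bf y}[m]\mid V_m,{\bf H}[m])-\dent({\bf z}[m])\le C$. Since ${\bf s}$ and ${\bf G}_{\{k\}^c}$ determine ${\bf g}_k$, the chain rule gives
\begin{align*}
N(\{k\})\log q-\delta
&\le I({\bf g}_k;T,\bar V\mid{\bf G}_{\{k\}^c})\\
&\le\sum_m\Ent(\lfloor x_k[m]\rfloor\mid R_m,{\bf G}_{\{k\}^c})+CM\\
&\le\sum_m\Ent(\lfloor x_k[m]\rfloor\mid R_m,{\bf G}_{\mathcal A^c})+CM\\
&\le I({\bf g}_k;T,\bar V\mid{\bf G}_{\mathcal A^c})+CM .
\end{align*}
The last step uses that $({\bf g}_k,R_m)$ determines $x_k[m]$. Removing $\bar V$ costs at most $CM$, which proves \eqref{eq:small}.

Apply the chain rule to $I({\bf G};T)$ and average over all orderings of the devices:
\begin{align}
I({\bf G};T)=\sum_{a=1}^K\frac1{a\binom Ka}\sum_{|\mathcal A|=a}\;\sum_{k\in\mathcal A}I({\bf g}_k;T\mid{\bf G}_{\mathcal A^c}).
\end{align}
Use \eqref{eq:small} for $a\le U$ and \eqref{eq:large} for $a>U$. The average of $N(\mathcal A)$ over sets of size $a$ is $N\E_\pi[p_a(|\mathcal J|)]+O(1)$, and $p_1(j)=j/K$. Hence
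\begin{align}
I({\bf G};T)\ge\big(UN\,\E_\pi[\underline c(|\mathcal J|)]-O(1)\big)\log q-C(\delta+M\log\log P).
\end{align}
On the other hand, each entry of ${\bf y}[m]$ has variance $1+\E\|{\bf x}[m]\|^2$. Therefore
\[
I({\bf G};T)\le\frac{MU}2\log(1+KP).
\]
Combine the two bounds, divide by $UN\log q$, and let $N\to\infty$ and $\epsilon\to0$. This proves the theorem.

\subsubsection*{Proof of Corollary~\ref{cor}}
We first show that
\begin{align}\label{eq:identity}
\sum_{a=1}^K\frac{p_a(j)}a=\Har_j .
\end{align}
Mark $j\ge1$ devices and order all devices uniformly at random. The first marked device is in position $a$ with probability
\[
\frac{j\binom{K-j}{a-1}}{a\binom Ka}=\frac ja\big(p_a(j)-p_a(j-1)\big).
\]
These probabilities sum to one. The left side of \eqref{eq:identity} thus increases by $1/j$ from $j-1$ to $j$, and it vanishes at $j=0$. This proves \eqref{eq:identity}.

For $U=1$, we obtain $\underline c(j)=\Har_j=\overline c(j)$, which gives \eqref{eq:main}.

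For general $U$, the union bound gives $p_a(j)/a\le j/K$. Hence $U\underline c(j)\ge\Har_j\ge\overline c(j)$. For $U=K$, both $\underline c(j)$ and $\overline c(j)$ equal $j/K$. For $U=K-1$ and $j\ge1$, both equal $j/K+1/(K(K-1))$, and both vanish at $j=0$. Finally, $p_a(K)=1$ gives \eqref{eq:dense}.

\section{Proof of Remark 1}\label{app:short}
Let $U=1$ and let the gradients be dense. Take two schedules, the $i$-th having $K_i$ devices, $N_i$ coordinates, and $M_i$ channel uses. Form a product schedule whose devices, coordinates, channel uses, and stages are ordered pairs. Order its stages lexicographically. Device $(k_1,k_2)$ sends coordinate $(n_1,n_2)$ in channel use $(m_1,m_2)$, where $m_i$ is the channel use of $(k_i,n_i)$ in the $i$-th schedule.

Conditions (S1) and (S2) are inherited. Suppose that device $(l_1,l_2)$ also transmits in this channel use. By (S3) in each factor, the stage of $(l_i,n_i)$ is no earlier than that of $(k_i,n_i)$. Hence $(l_1,l_2)$ is pending for $(n_1,n_2)$, which proves (S3). The product has parameters $(K_1K_2,N_1N_2,M_1M_2)$.

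The schedule in \eqref{eq:example} has parameters $(2,2,3)$. Its $d$-fold product has parameters $(2^d,2^d,3^d)$.

Given $\eta>0$, Lemma~\ref{lem:sched} provides a fixed schedule $(K_0,N_0,M_0)$ with $M_0/N_0\le\Har_{K_0}+1\le K_0^\eta$. Take its $d$-fold product with $d=\lceil\log K/\log K_0\rceil$ and delete the surplus devices. Deletion preserves (S1)--(S3). The resulting schedule has $N=N_0^d$, which is polynomial in $K$, and $M/N\le(K_0K)^\eta$.

\begin{thebibliography}{99}
\bibitem{McMahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{AmiriFading} M. M. Amiri and D. G\"und\"uz, ``Federated learning over wireless fading channels,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 5, 2020.
\bibitem{NG07} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
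\bibitem{NG11} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 10, 2011.
\bibitem{DSJ} Y. Dong, H. Sun, and S. A. Jafar, ``Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers,'' arXiv:2606.06770, 2026.
\bibitem{Blind} M. M. Amiri, T. M. Duman, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Blind federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 20, no. 8, 2021.
\bibitem{Qiao} L. Qiao \emph{et al.}, ``MD-AirComp+: Adaptive quantization for blind massive digital over-the-air computation,'' arXiv:2602.18332, 2026.
\bibitem{Dahl} M. Dahl, Z. Chen, and E. G. Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.
\bibitem{Jeon} Y.-S. Jeon, M. M. Amiri, and N. Lee, ``Communication-efficient federated learning over MIMO multiple access channels,'' arXiv:2206.05723, 2022.
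\bibitem{MAT} M. A. Maddah-Ali and D. Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 7, 2012.
\bibitem{Maleki} H. Maleki, S. A. Jafar, and S. Shamai, ``Retrospective interference alignment over interference networks,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 6, no. 3, 2012.
\bibitem{Lashgari} S. Lashgari, A. S. Avestimehr, and C. Suh, ``Linear degrees of freedom of the X-channel with delayed CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 4, 2014.
\bibitem{SuhGastpar} C. Suh and M. Gastpar, ``Interactive function computation,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{Denning} D. E. Denning, P. J. Denning, and M. D. Schwartz, ``The tracker: A threat to statistical database security,'' \emph{ACM Trans. Database Syst.}, vol. 4, no. 1, 1979.
\bibitem{Tomlinson} M. Tomlinson, ``New automatic equaliser employing modulo arithmetic,'' \emph{Electron. Lett.}, vol. 7, 1971.
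\bibitem{FH} K. J. Falconer and J. D. Howroyd, ``Packing dimensions of projections and dimension profiles,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 121, 1997.
\bibitem{Kaufman} R. Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol. 15, 1968.
\bibitem{DJ} A. G. Davoodi and S. A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 10, 2016.
\bibitem{TV} D. Tse and P. Viswanath, \emph{Fundamentals of Wireless Communication}. Cambridge Univ. Press, 2005.
\bibitem{Renyi} A. R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 10, 1959.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
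\end{thebibliography}
\end{document}
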